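# THE SHELL STRUCTURE OF PRINCIPAL POINTS OF HIGH-DIMENSIONAL SPHERICAL DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

A set of $k$ principal points of a $p$-variate random vector $\mathbf X$ is a $k$-point set whose expected squared distance from $\mathbf X$ is as small as possible. We determine the limiting distribution of the norms of principal points when $\mathbf X$ is spherical and $p,k\to\infty$ with $\log k=o(p^{3/2})$. We assume that $\log\|\mathbf X\|$ has bounded variance when the law of $\mathbf X$ is weighted by $\|\mathbf X\|^2$. There are three main results. (1) The logarithms of the norms asymptotically solve a univariate maximum likelihood problem for normal mixtures. If the weighted law of $\log\|\mathbf X\|$ has a regular limit on the scale of the normal kernel, and this limit is not itself such a mixture, then almost all points gather on discrete concentric shells. (2) The domains of attraction contribute asymptotically equally to the loss, in the sense of total variation. (3) For the standard normal distribution with $k^{1/p}\to\kappa<\infty$, the centered norms have a normal limit law with variance $\frac12(1-3\kappa^{-2})_+$. Thus almost all points lie on one thin shell exactly when $\kappa\le\sqrt3$. If $\kappa=1$, all norms are asymptotically equivalent. If $\kappa>2e^{-3/8}$, some points lie well inside the shell.

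*AMS subject classifications.* Primary 62H30; secondary 62H05, 94A34.

*Key words and phrases.* $k$-means, normal mixture, phase transition, spherical distribution, vector quantization.

## 1. Introduction

Principal points [Flury (1990)] are the optimal $k$-means centers of a distribution. Tarpey, Li and Flury (1995) proved that the principal points of an elliptical distribution span a subspace of leading principal components. Their theorem does not describe the pattern of the points inside this subspace. For a spherical distribution it gives no information, since every subspace is then a principal component subspace. Their paper ends by noting the lack of methods for high-dimensional patterns. The purpose of this article is to determine the radial part of these patterns for spherical distributions, when both $p$ and $k$ are large.

Exact results are scarce. Tarpey (1998) studies self-consistent patterns of symmetric distributions. Gou and Long (2026) prove that three principal points of the standard normal distribution form an equilateral triangle. For the same distribution, the comparison inequality of Mulgund (2026) shows that a regular simplex is best among sets of $k\le p+1$ points of equal norm.

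Two asymptotic theories are available, and they suggest different patterns. For fixed $p$ and $k\to\infty$, the points have a limiting density proportional to the power $p/(p+2)$ of the density of $\mathbf X$ [Zador (1982), Graf and Luschgy (2000)]. For $\mathcal N_p(\mathbf 0,\mathbf I)$ their norms then have variance close to $\frac12$. When $k$ grows exponentially with $p$, on the other hand, points on a single sphere attain the minimal loss to first order [Sakrison (1968)]. So do normally distributed points. The radial pattern affects the loss only by a relative amount of order $1/p$. This is below the precision of the finite-blocklength approximations of Kostina and Verdú (2012).

Closest to our subject are Pronzato and Zhigljavsky (2026a, b), who optimize the radial law of *independent random* points for spherical distributions. Random points give upper bounds on the minimal loss. To describe the minimizers one needs a matching lower bound, valid for every configuration with prescribed norms. We prove such a bound.

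Our results assume $\log k=o(p^{3/2})$ and a moment condition, both stated in Section 2. They show that the norms of principal points are governed by a univariate mixture problem. Its solution may be a point mass, a discrete distribution or a continuous one. For the normal distribution the solution changes type at $k\approx3^{p/2}$. We also find that the domains of attraction share the loss equally. Gersho (1979) conjectured equal shares in fixed dimension, where Graf, Luschgy and Pagès (2012) obtain bounds up to constant factors. Our result is a high-dimensional counterpart and does not settle that conjecture.

The plan of the paper is as follows. Section 2 contains definitions and an inequality for spherical caps. Section 3 treats general spherical distributions and proves the "shell theorem." Section 4 treats the normal distribution, including the behavior of individual points. Section 5 gives two further examples, and Section 6 discusses open problems.

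## 2. Preliminaries

Throughout, $\mathbf U$ is uniform on the unit sphere of $\mathbb R^p$. The vector $\mathbf X$ is *spherical*, that is, distributed as $\|\mathbf X\|\mathbf U$ with independent factors. We assume $\Pr[\mathbf X=\mathbf 0]=0$ and $E\|\mathbf X\|^2<\infty$.

For $W=\{\mathbf y_1,\dots,\mathbf y_k\}$ put $d(\mathbf x|W)=\min_j\|\mathbf x-\mathbf y_j\|$. The *loss* of $W$ is $E[d^2(\mathbf X|W)]$. Its minimum $P_{\mathbf X}(k)$ is attained, and the minimizers are the sets of *principal points* $\boldsymbol\xi_1,\dots,\boldsymbol\xi_k$. The *domain of attraction* $D_j$ is the set of vectors nearest to $\boldsymbol\xi_j$. Principal points are *self-consistent*: $E[\mathbf X|\mathbf X\in D_j]=\boldsymbol\xi_j$ [Graf and Luschgy (2000), Section 4].

Let $\mathbf X^*$ have density $\|\mathbf x\|^2/E\|\mathbf X\|^2$ with respect to the law of $\mathbf X$. It is again spherical. Put
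$$L=\log\|\mathbf X^*\|.$$
We consider a sequence of problems, with the index suppressed, under the standing assumption
$$p\to\infty,\qquad k\to\infty,\qquad \log k=o(p^{3/2}),\qquad \operatorname{Var}(L)=O(1).\tag{A}$$
Thus $k$ may be smaller than $p$, or larger than any exponential in $p$. Inequalities are asserted for all sufficiently late terms of the sequence. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$. We write $\Gamma$ for a variable with $\Pr[\Gamma\le s]=\exp(-e^{-s})$. Its mean is Euler's constant $\gamma$.

For a unit vector $\mathbf v$, the density of $\mathbf v'\mathbf U$ is $f(s)=c_p(1-s^2)^{(p-3)/2}$, where $c_p\sim(p/2\pi)^{1/2}$. Let $z\in(0,1)$ be the unique root of $kc_p(1-z^2)^{(p-1)/2}=(p-3)z$, and put
$$\theta=1-z^2,\qquad \varepsilon^2=\frac{\theta}{(p-3)z^2},\qquad b=z\varepsilon^2,\qquad \ell=\log(1/\varepsilon).$$
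Then $zb=\theta/(p-3)$, $(\log f)'(z)=-1/b$ and $kbf(z)=1$.

**LEMMA 2.1.** (a) *We have $pz^2\to\infty$, $\ell\to\infty$, $\ell^2=o(pz^2)$ and*
$$\theta\sim k^{-2/p},\qquad z^2\sim1-k^{-2/p},\qquad \varepsilon^{-2}\sim p(k^{2/p}-1).$$

(b) *Let $T=(\mathbf v'\mathbf U-z)/b$. Then $k\Pr[T>t]\le e^{-t}$ for all real $t$, and $k\Pr[T>t]\sim e^{-t}$ uniformly for $|t|\le70\ell$.*

PROOF. (a) The definition of $z$ gives $k\theta^{(p-1)/2}\sim(2\pi pz^2)^{1/2}$. If $pz^2$ were bounded along a subsequence, so would be $k$. Hence $pz^2\to\infty$ and $\varepsilon\to0$. It follows that $z^2\le\log(1/\theta)\le2(\log k)/(p-1)$, and therefore
$$\log(1/\theta)=\frac{2}{p-1}\{\log k+O(\log\log k)\}.$$
This differs from $2p^{-1}\log k$ by a term that is both $o(1)$ and $o(p^{-1}\log k)$, which gives the three equivalences. Finally, $2\ell=\log\{(p-3)z^2\}+\log(1/\theta)$. The last term is bounded if $z^2\le\frac12$ and is $o(p^{1/2})$ in any case. Hence $\ell^2=o(pz^2)$.

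(b) The density of $T$ is $bf(z+bt)$. It is at most $e^{-t}/k$ because $f$ is log-concave. For $|t|\le100\ell$ we have $1-(z+bt)^2\sim\theta$, so $|(\log f)''(z+bt)|\le3(p-3)/\theta^2$. By Taylor's formula, $kbf(z+bt)=\exp\{-t+O(\ell^2/(pz^2))\}$ in this range. Integration completes the proof. □

Define the *score* of $\mathbf y$ at $\mathbf x\ne\mathbf 0$ by
$$\|\mathbf x-\mathbf y\|^2=\theta\|\mathbf x\|^2\Big\{1-\frac{2}{p-3}S(\mathbf x,\mathbf y)\Big\},$$
and let $S_W(\mathbf x)=\max_jS(\mathbf x,\mathbf y_j)$. Then
$$E[d^2(\mathbf X|W)]=\theta E\|\mathbf X\|^2\Big\{1-\frac{2}{p-3}E[S_W(\mathbf X^*)]\Big\}.\tag{2.1}$$
Put $w=\|\mathbf y\|/(z\|\mathbf x\|)$ and $\eta=\varepsilon^{-1}\log w$. We call $\mathbf y$ *near* if $\eta^2\le100\ell$, and *far* otherwise. These notions depend only on the two norms.

**LEMMA 2.2.** *Fix the norms of $\mathbf x$ and $\mathbf y$. Let one direction be fixed and the other uniform, and write the cosine of their angle as $z+bT$. The following hold uniformly.*

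(a) *If $\mathbf y$ is near and $|s|\le10\ell$, then $\{S>s\}=\{T>t\}$, where $t=s+\eta^2/2+o(1)$ and $|t|\le70\ell$. In particular, $k\Pr[S>s]\sim e^{-s-\eta^2/2}$.*

(b) *If $\mathbf y$ is far, then $k\Pr[S>-10\ell]\le\varepsilon^{30}$.*

(c) *In all cases, $k\Pr[S>s]\le e^{-\sqrt s}$ for $s\ge4$.*

PROOF. Expanding the square gives $S=wT-(w-1)^2/(2\varepsilon^2)$. In particular $S(\mathbf x,\mathbf 0)=-1/(2\varepsilon^2)$, which disposes of $w=0$. For $w>0$, the event $S>s$ is the event $T>t$ with
$$t=\frac{s+(w-1)^2/(2\varepsilon^2)}{w}=\frac sw+\frac{\cosh(\varepsilon\eta)-1}{\varepsilon^2}.$$
This gives (a). In (b), take $s=-10\ell$. If $w\ge\frac12$, then $t\ge-20\ell+\eta^2/2\ge30\ell$. If $w<\frac12$, then $t\ge1/(8\varepsilon^2)-10\ell\ge30\ell$. In (c), $t\ge s/2$ if $w\le2$, and $t\ge s/w+w/(8\varepsilon^2)$ if $w>2$. Both bounds are at least $\sqrt s$. Now apply Lemma 2.1(b). □

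The next two lemmas say that rare half-spaces, and rare caps, cannot cover appreciably more than independent events would. The first uses the interpolation of Plackett (1954) and Slepian (1962). For equal thresholds, Mulgund (2026) proves an exact inequality. The covering question for caps is studied by Hoehner and Kur (2025).

**LEMMA 2.3.** *Let $G_1,\dots,G_n$ be jointly normal, each with mean $0$ and variance $1$. Let $u_j\ge u\ge2$ and $m=\sum_j\bar\Phi(u_j)$. Then*
$$\Pr[G_j\le u_j\text{ for all }j]\ge e^{-m}-m^2/u-me^{-u/4}.$$

PROOF. Put $G_j^h=(1-h)^{1/2}G_j+h^{1/2}N_j$, where the $N_j$ are standard normal and independent of each other and of the $G_j$. Let $F(h)=\Pr[G_j^h\le u_j\text{ for all }j]$ and $r_{ij}=E[G_iG_j]$. Write $\varphi_2(\cdot,\cdot;r)$ for the standard bivariate normal density with correlation $r$.

By Plackett's identity, the derivative of a normal distribution function with respect to a correlation is its mixed derivative in the two corresponding thresholds. This lies between $0$ and the bivariate density. Hence
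$$F'(h)\le\sum_{i<j,\ r_{ij}<0}|r_{ij}|\,\varphi_2\big(u_i,u_j;(1-h)r_{ij}\big).$$
For $0\le a<1$, the inequality $(1-a^2)^{-1}\le\exp\{a^2/(1-a^2)\}$ gives
$$\varphi_2(u_i,u_j;-a)\le\varphi(u_i)\varphi(u_j)e^{-au_iu_j}.$$
For $h\le\frac12$, each summand is therefore at most $2\varphi(u_i)\varphi(u_j)/(eu_iu_j)$. Since $\varphi(u_j)/u_j\le\frac54\bar\Phi(u_j)$, we obtain $F'(h)\le m^2$. Thus $F(0)\ge F(1/u)-m^2/u$.

Take $h=1/u$ and put $q_j=\Pr[G_j^h>u_j\,|\,G_1,\dots,G_n]$. By Jensen's inequality,
$$F(h)=E\prod_j(1-q_j)\ge E\big[e^{-\sum q_j}\big]-\sum_jE[q_j^2]\ge e^{-m}-\sum_jE[q_j^2].$$
Here $E[q_j^2]$ is the probability that two standard normal variables with correlation $1-h$ both exceed $u_j$. Passing to their average, we find
$$E[q_j^2]\le\bar\Phi\big(u_j(1-h/2)^{-1/2}\big)\le\bar\Phi(u_j)e^{-hu_j^2/4}\le\bar\Phi(u_j)e^{-u/4},$$
because $e^{v^2/2}\bar\Phi(v)$ is decreasing. □

**LEMMA 2.4.** *Fix $K<\infty$. Let $\mathbf v_j$ be finitely many unit vectors and $T_j=(\mathbf v_j'\mathbf U-z)/b$. If $|t_j|\le70\ell$ and $m=k^{-1}\sum_je^{-t_j}\le K$, then*
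$$\Pr[T_j\le t_j\text{ for all }j]\ge e^{-m}-o(1),$$
*uniformly in the $\mathbf v_j$ and $t_j$.*

PROOF. We perturb $\mathbf U$ on a scale where the caps look like half-spaces. Fix $\tau\ge14$ and put $h=\tau\varepsilon p^{-1/2}$. Given $\mathbf U$, let $\mathbf G$ be standard normal in $\mathbf U^\perp$. Put
$$N=\|\mathbf U+h\mathbf G\|=(1+h^2\|\mathbf G\|^2)^{1/2},\qquad N_0=\{1+h^2(p-p^{2/3})\}^{1/2}.$$
Then $\mathbf U_1=(\mathbf U+h\mathbf G)/N$ is uniform and independent of $N$, and $\Pr[N<N_0]\to0$.

Let $z_j=z+bt_j$, so that $z_j\sim z$ uniformly. Let $H_j$ be the event $\mathbf v_j'(\mathbf U+h\mathbf G)>z_jN_0$. If $N\ge N_0$ and no $H_j$ occurs, then $\mathbf v_j'\mathbf U_1\le z_j$ for all $j$. It therefore suffices to bound from below the probability that no $H_j$ occurs.

Conditioning on $N$ and using Lemma 2.1(b), we get
$$k\Pr[H_j]\le e^{-t_j}E\exp\Big\{\frac{z_j}{b}\Big(1-\frac{N_0}{N}\Big)\Big\}
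\le e^{-t_j}E\exp\Big\{\frac{\tau^2}{p}\big(\chi^2_{p-1}-p+p^{2/3}\big)_+\Big\}.$$
Here we used $z_j/b\le2\varepsilon^{-2}$ and $1-N_0/N\le\frac12(N^2-N_0^2)_+$. The last expectation tends to $1$. Hence $M=\sum_j\Pr[H_j|\mathbf U]$ satisfies $E[M]\le m+o(1)$.

Let $\mathcal E$ be the event that $M\le\tau^{1/4}$ and $\mathbf v_j'\mathbf U\le z_j+b\tau^2/8$ for all $j$. Its complement has probability at most $(K+1)\tau^{-1/4}+Ke^{-\tau^2/8}$. Since $z_j(N_0-1)\sim b\tau^2/2$, on $\mathcal E$ we have
$$d_j:=z_jN_0-\mathbf v_j'\mathbf U\ge b\tau^2/4.$$
Given $\mathbf U$, the $H_j$ are events of the kind in Lemma 2.3, with thresholds $u_j=d_j/[h\{1-(\mathbf v_j'\mathbf U)^2\}^{1/2}]$. On $\mathcal E$,
$$1-(\mathbf v_j'\mathbf U)^2\le1-z_j^2+3zd_j\le2\theta+3zd_j.$$
The function $d^2/(2\theta+3zd)$ is increasing. Also $3zb\tau^2/4\le\theta$ and $h^2\theta\le\tau^2b^2$. It follows that $u_j^2\ge\tau^2/48$, so $u_j\ge\tau/7$.

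By Lemma 2.3, on $\mathcal E$ the conditional probability that no $H_j$ occurs is at least $e^{-M}-7\tau^{-1/2}-\tau^{1/4}e^{-\tau/28}$. By Jensen's inequality, the unconditional probability is at least $e^{-m}-o(1)-\delta(\tau)$. Here $\delta(\tau)$ depends only on $\tau$ and $K$, and tends to $0$ as $\tau\to\infty$. □

## 3. Principal points of spherical distributions

For a probability measure $Q$ on $[-\infty,\infty)$ put
$$J_Q(l)=\varepsilon^4+\int\exp\Big\{-\frac{(l-t)^2}{2\varepsilon^2}\Big\}\,Q(dt),\qquad \Lambda(Q)=E[\log J_Q(L)].$$
Let $\Lambda^*=\sup_Q\Lambda(Q)$, so that $-4\ell\le\Lambda^*\le\log2$. Apart from the floor $\varepsilon^4$ and an additive constant, $\Lambda(Q)$ is the expected log-likelihood of a normal location mixture fitted to $L$.

For a set $W$ of $k$ points, let $Q_W$ be the empirical distribution of the numbers $\log(\|\mathbf y_j\|/z)$. We first bound the score of an arbitrary set in terms of its norms. The offsets $a_j$ will be needed in Theorem 3.2.

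**LEMMA 3.1.** *Let $\rho>0$, $\mathbf y_1,\dots,\mathbf y_k\in\mathbb R^p$ and $a_j\in[0,1]$. Put $\eta_j=\varepsilon^{-1}\log\{\|\mathbf y_j\|/(z\rho)\}$,*
$$\Xi=\max_j\{S(\rho\mathbf U,\mathbf y_j)+a_j\},\qquad J=\varepsilon^4+k^{-1}\sum_je^{a_j-\eta_j^2/2}.$$
*Then, uniformly, $E[\max(\Xi,-5\ell)]\le\gamma+\log J+o(1)$.*

PROOF. Fix $K>0$. Since $-4\ell\le\log J\le2$, we have $\log J-K\ge-5\ell$.

For $|s-\log J|\le K$, apply Lemmas 2.2(a) and 2.4 to the near points and Lemma 2.2(b) to the far points. This gives
$$\Pr[\Xi>s]\le1-\exp(-Je^{-s})+o(1).$$
For $\log J+K\le s\le9\ell$, a union bound gives $\Pr[\Xi>s]\le2Je^{-s}+\varepsilon^{30}$. For $s>9\ell$, Lemma 2.2(c) gives $\Pr[\Xi>s]\le e^{-\sqrt{s-1}}$. Integrating over $s$, we obtain
$$E[\max(\Xi,\log J-K)]\le\log J+E[\max(\Gamma,-K)]+2e^{-K}+o(1).$$
Now let $K\to\infty$. □

The bound is attained by random points, as is customary in source coding.

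**LEMMA 3.2.** *For every $Q$ there is a set $W$ of at most $k$ points with $E[S_W(\mathbf X^*)]\ge\gamma+\Lambda(Q)-o(1)$, uniformly in $Q$.*

PROOF. Let $Q_0$ be uniform on the interval of length $4\varepsilon^{-2}$ centered at $E[L]$. Put $Q_1=(1-\varepsilon^{1/2})Q+\varepsilon^{1/2}Q_0$. Let $W$ consist of $\mathbf 0$ and $k-1$ independent points $ze^{t}\mathbf v$, where $t$ has law $Q_1$ and $\mathbf v$ is an independent uniform direction. Because $\mathbf 0\in W$, we always have $S_W\ge-\varepsilon^{-2}$.

Fix $\mathbf x$ such that $l=\log\|\mathbf x\|$ satisfies $|l-E[L]|\le\varepsilon^{-2}$. The part $\varepsilon^{1/2}Q_0$ contributes at least $\varepsilon^{7/2}/2$ to the integral of the kernel against $Q_1$. Values of $t$ that give far points contribute at most $\varepsilon^{50}$. Those that give near points therefore contribute at least $(1-\varepsilon^{1/2})J_Q(l)$. By Lemma 2.2(a) and independence,
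$$\Pr[S_W(\mathbf x)\le s]\le\exp(-J'e^{-s})\quad\text{for }|s|\le10\ell,\qquad\text{where }J'\sim J_Q(l).$$
After truncation to $[-10\ell,10\ell]$, the variable $S_W(\mathbf x)$ is thus stochastically larger than the truncation of $\log J'+\Gamma$. The latter has mean $\log J'+\gamma+o(1)$. Moreover, $\Pr[S_W(\mathbf x)\le-10\ell]\le\exp(-\varepsilon^{-5})=o(\varepsilon^2)$. Hence
$$E[S_W(\mathbf x)]\ge\gamma+\log J_Q(l)-o(1).$$

By (A) and Chebyshev's inequality, $\Pr[|L-E[L]|>\varepsilon^{-2}]=O(\varepsilon^4)$. The remaining values of $\mathbf X^*$ therefore cause an error $O(\varepsilon^2)$. The assertion holds on average over $W$, and so it holds for some $W$. □

**THEOREM 3.1.** *Assume* (A), *and let $W$ be any set of $k$ principal points of $\mathbf X$. Then*
$$\Lambda(Q_W)=\Lambda^*-o(1),$$
*and*
$$P_{\mathbf X}(k)=\theta E\|\mathbf X\|^2\Big\{1-\frac{2}{p-3}\big(\gamma+\Lambda^*+o(1)\big)\Big\}.$$

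PROOF. By (2.1), the set $W$ maximizes $E[S_W(\mathbf X^*)]$. Lemma 3.2, and Lemma 3.1 applied conditionally on $\|\mathbf X^*\|$, give
$$\gamma+\Lambda^*-o(1)\le E[S_W(\mathbf X^*)]\le E[\max\{S_W(\mathbf X^*),-5\ell\}]\le\gamma+\Lambda(Q_W)+o(1).\tag{3.1}$$
Since $\Lambda(Q_W)\le\Lambda^*$, all terms agree up to $o(1)$. □

We record two more consequences of (3.1):
$$E|S_W(\mathbf X^*)|=O(\ell),\qquad \Pr[S_W(\mathbf X^*)\le-10\ell]\to0.\tag{3.2}$$

**THEOREM 3.2.** *Assume* (A), *and let $W=\{\boldsymbol\xi_1,\dots,\boldsymbol\xi_k\}$ be principal points of $\mathbf X$.*

(a) *The domains of attraction share the loss equally, in the sense that*
$$\sum_{j=1}^k\Big|\frac{E[\|\mathbf X-\boldsymbol\xi_j\|^2\,1\{\mathbf X\in D_j\}]}{P_{\mathbf X}(k)}-\frac1k\Big|\to0.$$

(b) *If $L-\mu$ converges in distribution for some sequence of constants $\mu$, then the empirical distribution of $\log(\|\boldsymbol\xi_j\|/z)-\mu$ converges weakly to the same limit.*

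PROOF. Put $\pi_j^*=\Pr[\mathbf X^*\in D_j]$. Let $B$ be a set of $\beta k$ indices and fix $a\in(0,1]$. Apply Lemma 3.1 with $a_j=a$ on $B$ and $a_j=0$ elsewhere. The weights $e^{a_j}/k$ have sum $c=1+(e^a-1)\beta\ge1$. So $J\le cJ_Q(\log\rho)$ for a probability measure $Q$ that does not depend on $\rho$. Consequently
$$E[S_W(\mathbf X^*)]+a\sum_{j\in B}\pi_j^*\le E\max_j\{S(\mathbf X^*,\boldsymbol\xi_j)+a_j\}\le\gamma+\Lambda^*+\log c+o(1).$$
By (3.1), $a\sum_B\pi_j^*\le(e^a-1)\beta+o(1)$, uniformly in $B$. Since $a$ is arbitrarily small,
$$\sum_j|\pi_j^*-1/k|\to0.\tag{3.3}$$

The numerator in (a) equals $\theta E\|\mathbf X\|^2$ times
$$\pi_j^*-\frac2{p-3}E[S_W(\mathbf X^*)1\{\mathbf X^*\in D_j\}].$$
Part (a) now follows from (3.2), (3.3) and $\ell=o(p)$.

For (b), let $\mathbf Y^*$ be the principal point nearest to $\mathbf X^*$. By (3.2) and Lemma 2.2(b), with probability tending to one,
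$$|\log(\|\mathbf Y^*\|/z)-L|\le10\varepsilon\ell^{1/2}=o(1).$$
By (3.3), the law of $\log(\|\mathbf Y^*\|/z)$ is within $o(1)$ of $Q_W$ in total variation. □

Part (b) gives little information when $L$ is concentrated, as it is for the normal distribution. The pattern then appears on the scale $\varepsilon$. For a random variable $V$ with finite variance and a subprobability measure $Q$ on $\mathbb R$, put
$$I_Q(v)=\int e^{-(v-t)^2/2}\,Q(dt),\qquad \lambda(Q)=E[\log I_Q(V)].$$
Maximizing $\lambda$ is the population version of nonparametric maximum likelihood estimation of a mixing distribution. It is also a scalar rate-distortion problem. The optimality condition and the analyticity argument used below are those of Lindsay (1983) and Rose (1994). We call the following result the shell theorem.

**THEOREM 3.3.** *Assume* (A). *Suppose that, for some sequence of constants $\mu$, the variable $(L-\mu)/\varepsilon$ converges in distribution to $V$, and that its second moment converges to $E[V^2]<\infty$. Suppose $V$ is constant or has a density. Then $\lambda$ has a unique maximizer $Q^*$. For any principal points, the empirical distribution of*
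$$\varepsilon^{-1}\{\log(\|\boldsymbol\xi_j\|/z)-\mu\},\qquad j=1,\dots,k,$$
*converges weakly to $Q^*$. Moreover:*

(a) *If the law of $V$ is a convolution $Q*\mathcal N(0,1)$, then $Q^*=Q$.*

(b) *Otherwise the support of $Q^*$ has no finite accumulation point. It is finite if $V$ is bounded, and infinite if $E[e^{tV}]=\infty$ for some real $t$.*

(c) *$Q^*$ is a point mass if and only if $E[e^{t(V-E[V])}]\le e^{t^2/2}$ for all real $t$.*

PROOF. Let $\hat Q$ be a vague limit of the empirical distributions along a subsequence. The corresponding functions $I$ are bounded by $1$ and converge locally uniformly to $I_{\hat Q}$. Hence $\limsup\Lambda(Q_W)\le E[\log\{I_{\hat Q}(V)+\delta\}]$ for each $\delta>0$. By monotone convergence, $\limsup\Lambda(Q_W)\le\lambda(\hat Q)$.

For a fixed probability measure $Q$, the function $\log I_Q$ is continuous and is $O(1+v^2)$. Convergence of second moments therefore gives $\liminf\Lambda^*\ge\lambda(Q)>-\infty$. By Theorem 3.1, $\lambda(\hat Q)\ge\lambda(Q)$ for every probability measure $Q$. In particular $\hat Q\ne0$. Its mass is $1$, since normalizing it would otherwise increase $\lambda$. Thus $\hat Q$ is a maximizer.

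If $V$ is constant, the only maximizer is the point mass at this constant. If $V$ has a density, strict concavity of the logarithm shows that the functions $I$ of two maximizers agree on a set of positive Lebesgue measure. Being analytic, they agree everywhere, and so the maximizers coincide. This proves uniqueness and weak convergence.

For a probability measure $Q$ put
$$Z_Q(t)=E\big[e^{-(V-t)^2/2}/I_Q(V)\big].$$
Then $Q$ is the maximizer if and only if $Z_Q\le1$ everywhere. Necessity follows by differentiating $\lambda$ in the direction of a point mass, and sufficiency follows from Jensen's inequality. In case (a) we have $Z_Q\equiv1$. For the point mass at $m$, the condition reads $E[e^{t(V-m)}]\le e^{t^2/2}$ for all $t$, and this forces $m=E[V]$. This proves (a) and (c).

For (b), write $Z=Z_{Q^*}$. It is the convolution of $e^{-t^2/2}$ with the measure $\nu(dv)=\Pr[V\in dv]/I_{Q^*}(v)$. Since $Z\le1$, the masses that $\nu$ gives to unit intervals are bounded, and $Z$ is analytic. Since $\int Z\,dQ^*=1$, the support of $Q^*$ lies in $\{Z=1\}$.

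If this support had a finite accumulation point, then $Z\equiv1$. Taking Fourier transforms shows that $\nu$ would be a multiple of Lebesgue measure, which is case (a). If $V$ is bounded, then $Z$ vanishes at infinity, so the support is finite. If the support is finite, then $I_{Q^*}$ has normal tails. The law $I_{Q^*}\nu$ of $V$ then has all exponential moments. □

## 4. Principal points of the normal distribution

In this section $\mathbf X\sim\mathcal N_p(\mathbf 0,\mathbf I)$, with
$$p\to\infty,\qquad k\to\infty,\qquad k^{1/p}\to\kappa\in[1,\infty).\tag{B}$$
Then $\|\mathbf X^*\|^2\sim\chi^2_{p+2}$, so (A) holds.

**THEOREM 4.1.** *Under* (B), *for any principal points, the empirical distribution of $\|\boldsymbol\xi_j\|-z\sqrt p$ converges weakly to the normal distribution with mean $0$ and variance*
$$\tfrac12\,(1-3\kappa^{-2})_+ .$$
*In particular, the limit is a point mass if and only if $\kappa\le\sqrt3$.*

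PROOF. Take $\mu=\frac12\log p$. Then $\sqrt p\,(L-\mu)$ converges to $\mathcal N(0,\frac12)$, together with its second moment. By Lemma 2.1, Theorem 3.3 applies with $V\sim\mathcal N(0,\sigma^2)$, where $\sigma^2=(\kappa^2-1)/2$. Parts (a) and (c) give $Q^*=\mathcal N(0,(\sigma^2-1)_+)$. It remains to note that $z\sqrt p\,(e^{\varepsilon t}-1)\to t/\kappa$ locally uniformly. □

The variance tends to Zador's value $\frac12$ as $\kappa\to\infty$, and it vanishes on the whole interval $1\le\kappa\le\sqrt3$. This reconciles the two asymptotic theories of Section 1.

Theorem 4.1 ignores any vanishing fraction of the points. The next theorem concerns individual points. Put $w_j=\|\boldsymbol\xi_j\|/(z\sqrt p)$.

**THEOREM 4.2.** *Under* (B), *the following hold for any principal points.*

(a) *If $\kappa=1$, then $\max_j|w_j-1|\to0$. Equivalently, $\|\boldsymbol\xi_j\|^2\sim2\log k$ uniformly in $j$.*

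(b) *If $\kappa>2e^{-3/8}=1.374\ldots$, then $\limsup\min_jw_j<1$.*

(c) *If $\kappa>\sqrt3$, then for every $\delta>0$ there is $\delta'>0$ such that each of the intervals $[1-\delta,1-\delta']$ and $[1+\delta',1+\delta]$ eventually contains some $w_j$.*

PROOF. Write $g(\mathbf x)=d^2(\mathbf x|W)$ and $\pi_j=\Pr[\mathbf X\in D_j]$. By self-consistency, deleting $\boldsymbol\xi_j$ increases the loss by at most $\pi_j\|\boldsymbol\xi_j-\boldsymbol\xi_i\|^2$, for any $i\ne j$. By Theorem 4.1 we can choose $i$ with $\|\boldsymbol\xi_i\|^2\le2pz^2$. Replacing $\boldsymbol\xi_j$ by another point $\mathbf y$ cannot reduce the loss. Therefore
$$E\big[(g(\mathbf X)-\|\mathbf X-\mathbf y\|^2)_+\big]\le2\pi_j(\|\boldsymbol\xi_j\|^2+2pz^2)\qquad\text{for all }j\text{ and }\mathbf y.\tag{4.1}$$

*Part* (a). Put $n=\log k$. Then $pz^2\sim\varepsilon^{-2}\sim2n$ and $\theta\to1$.

We first show that no domain is too small. Take $\mathbf y=z\sqrt p\,\mathbf v$ in (4.1), with $\mathbf v$ uniform. Consider the vectors $\mathbf x$ with $|\log(\|\mathbf x\|/\sqrt p)|\le\varepsilon$ and $S_W(\mathbf x)\le9\ell$. By Lemma 2.2(c) and $p\varepsilon^2\to\infty$, they have probability tending to one. For each of them, Lemma 2.2(a) gives $\Pr[S(\mathbf x,\mathbf y)>10\ell]\ge\varepsilon^{10}/(2k)$. On this event $g(\mathbf x)-\|\mathbf x-\mathbf y\|^2\ge1$.

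The right side of (4.1) is thus at least $k^{-1-o(1)}$. Jensen's inequality on $D_j$ gives $\pi_je^{\|\boldsymbol\xi_j\|^2}\le E[e^{\boldsymbol\xi_j'\mathbf X}]$, that is, $\|\boldsymbol\xi_j\|^2\le2\log(1/\pi_j)$. Hence
$$\min_j\pi_j\ge k^{-1-o(1)}.\tag{4.2}$$

Next consider the convex function
$$u(\mathbf x)=\max_j\{\boldsymbol\xi_j'\mathbf x-\tfrac12\|\boldsymbol\xi_j\|^2\}=\tfrac12z^2\|\mathbf x\|^2+\frac{\theta\|\mathbf x\|^2}{p-3}S_W(\mathbf x).$$
The laws of $\mathbf X$ and $\mathbf X^*$ differ by $o(1)$ in total variation. Both $\ell$ and $z^2\sqrt p$ are $o(\sqrt n)$. By (3.2) there is therefore $\omega=o(\sqrt n)$ with $\Pr[|u(\mathbf X)-pz^2/2|<\omega]\to1$.

Ehrhard's (1983) inequality states that $\Phi^{-1}(\Pr[\mathbf X\in A])$ is concave under Minkowski convex combinations of convex sets $A$. As in Paouris and Valettas (2018), it follows that $\psi(s)=\Phi^{-1}(\Pr[u(\mathbf X)\le pz^2/2+s])$ is concave. Since $\psi(-\omega)\le-1$ and $\psi(\omega)\ge1$, we have $\psi(-s)\le-s/\omega$ for $s\ge\omega$. For fixed $\delta\in(0,1)$ this gives
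$$\Pr[u(\mathbf X)\le(1-\delta)n]\le\bar\Phi\big(\delta n/(2\omega)\big)\le k^{-2}.$$

On $D_j$ we have $u(\mathbf x)=\boldsymbol\xi_j'\mathbf x-\frac12\|\boldsymbol\xi_j\|^2$. By (4.2), no $\boldsymbol\xi_j$ is $\mathbf 0$. Writing $\|\boldsymbol\xi_j\|^2=2nr_j^2$, we obtain
$$\pi_j\le k^{-2}+\exp\Big\{-\frac n4\Big(r_j+\frac{1-\delta}{r_j}\Big)^2\Big\}.$$
Comparison with (4.2) yields $\{r_j-(1-\delta)/r_j\}^2\le4\delta+o(1)$, uniformly in $j$. Let $\delta\to0$.

*Parts* (b) *and* (c). Let $\kappa>1$, and let $t>0$ satisfy $v:=\kappa^{-2}e^{t^2-1}<t^2$. We claim that
$$\limsup\min_j(w_j-t)^2\le\frac{e^{t^2-1}-t^2}{\kappa^2-1}.\tag{4.3}$$
Suppose not. Since $z^2\to1-\kappa^{-2}$, there is $\delta\in(0,t^2-v)$ such that, along a subsequence,
$$z^2(w_j-t)^2\ge v-\kappa^{-2}t^2+3\delta\qquad\text{for all }j.$$

Put $c=z+b\log2$. By Lemma 2.1(b), with probability at least $\frac12$ the direction of $\mathbf X$ has cosine at most $c$ with every nonzero $\boldsymbol\xi_j$. Let $\mathbf x$ have such a direction, and let its norm $\rho$ lie in $[t\sqrt p,t\sqrt p+1]$. Then
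$$g(\mathbf x)\ge\rho^2(1-c^2)+\min_j(\|\boldsymbol\xi_j\|-c\rho)^2\ge p\{v+3\delta-o(1)\}.$$
The set of these $\mathbf x$ has probability $\exp\{-\frac p2(t^2-1-\log t^2)+o(p)\}$.

Put $a=\{1-(v+\delta)/t^2\}^{1/2}$ and $\mathbf y=at\sqrt p\,\mathbf v$, with $\mathbf v$ uniform. The cosine between $\mathbf x$ and $\mathbf y$ exceeds $a$ with probability $\exp\{\frac p2\log(1-a^2)+o(p)\}$. In that case $\|\mathbf x-\mathbf y\|^2\le p\{v+\delta+o(1)\}$. Averaged over $\mathbf y$, the left side of (4.1) is therefore at least
$$\exp\Big\{\frac p2\big[\log(v+\delta)-t^2+1\big]+o(p)\Big\}=k^{-1}(1+\delta/v)^{p/2+o(p)}.$$
But $\sum_j\pi_j\|\boldsymbol\xi_j\|^2\le p$, so the right side of (4.1) is at most $6p/k$ for some $j$. This contradiction proves (4.3).

If $\kappa^2>4e^{-3/4}$, then $t=\frac12$ is admissible and the right side of (4.3) is less than $\frac14$. This gives (b). If $\kappa^2>3$, use $e^{t^2-1}-t^2\sim2(t-1)^2$ as $t\to1$. There is $q<1$ such that, for all $t$ near $1$, the right side of (4.3) is at most $q^2(t-1)^2$. Choosing $t$ on either side of $1$ gives (c). □

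For $2e^{-3/8}<\kappa\le\sqrt3$, then, almost all principal points lie on one thin shell, while some lie inside it at a distance of order $\sqrt p$.

## 5. Further examples

*The uniform distribution in a ball.* Let $\mathbf X$ be uniform in the unit ball. Then $-(p+2)L$ is standard exponential. Suppose that $p,k\to\infty$ and $k^{1/p}/\sqrt p\to\beta<\infty$. By Lemma 2.1, Theorem 3.3 applies with $\mu=0$ and with $-V$ exponential with mean $\beta$.

If $\beta=0$, then $Q^*$ is a point mass. This covers every exponential growth rate of $k$, in contrast to the normal case. If $\beta>0$, then $V$ is bounded above and so is not a normal mixture. It also has an infinite exponential moment. By Theorem 3.3(b), $Q^*$ has infinitely many isolated atoms. Although the density of $\mathbf X$ is constant in the ball, almost all principal points gather on a discrete sequence of concentric shells. The thickness of these shells is negligible compared with their spacing.

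*Scale mixtures.* Let $\mathbf X=A\mathbf G$, where $\mathbf G\sim\mathcal N_p(\mathbf 0,\mathbf I)$ and $A>0$ is independent of $\mathbf G$. Let $A$ have a fixed law with $E[A^2(1+\log^2A)]<\infty$, and let $p,k\to\infty$ with $\log k=o(p^{3/2})$. By Theorem 3.2(b), the empirical distribution of $\|\boldsymbol\xi_j\|/(z\sqrt p)$ converges to
$$a^2\Pr[A\in da]\big/E[A^2].$$
For the multivariate $t$ distribution with $\nu>2$ degrees of freedom, this is the law of $(\nu/\chi^2_{\nu-2})^{1/2}$.

The limit is degenerate only if $A$ is constant. For every nonnormal mixture of this kind, a regular simplex centered at the origin therefore fails to be a set of principal points for all sufficiently large $k$ and all $p\ge k-1$.

## 6. Discussion and outlook

Under (A), the search for the norms of principal points reduces asymptotically to a concave maximization over distributions on the line. The proofs in Section 3 use optimality only through (3.1). Their conclusions about the norms and the domains therefore hold for every set whose loss is $\{1+o(1/p)\}P_{\mathbf X}(k)$. Only Theorem 4.2 requires exact minimizers.

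Several questions remain open. We have not obtained rates of convergence, and we do not know the true thickness of the shells. For the normal distribution with $1<\kappa\le2e^{-3/8}$, we do not know whether $w_j\to1$ for all points. In particular, we do not claim that the constant in Theorem 4.2(b) is sharp.

Finally, our results are restricted to spherical distributions. For an elliptical distribution with several eigenspaces of large dimension, one expects a multivariate mixture problem, with one coordinate for the norm in each eigenspace. Its solution would describe the pattern of the principal points inside the subspace identified by Tarpey, Li and Flury (1995).
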